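\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\title{Second-order dynamical systems with sharp convergence thresholds and rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $\ddot x+\alpha(t)\dot x+\beta(t)\nabla g(x)=0$ for a nonconvex function $g$ with the Kurdyka--\L{}ojasiewicz (KL) property. Karapetyants and L\'aszl\'o proved that its bounded trajectories converge, with rates, in a regime where $\beta$ is comparable to $\alpha^2$. We determine how large $\beta$ may be, and find that the answer depends on the smoothness of $g$. For $\alpha=t^p$ and $\beta=t^q$, in dimension at least four, convergence holds for all KL functions with Lipschitz Hessian if and only if $q\le 3p+1$, and for all KL functions with Lipschitz gradient if and only if $q\le 2p$. We obtain the exact threshold for every H\"older class up to Lipschitz Hessians and every \L{}ojasiewicz exponent, together with convergence rates and matching lower bounds. The convergence theorems hold for general coefficients and contain those of Karapetyants and L\'aszl\'o.
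\end{abstract}

\section{Introduction}

The subject of this paper is the dynamical system
\begin{equation}\label{DS}\tag{DS}
\left\{\begin{aligned}
&\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\nabla g(x(t))=0,\\
&x(t_0)=u_0,\quad \dot x(t_0)=v_0,
\end{aligned}\right.
\end{equation}
associated with the nonconvex problem
\begin{equation}\tag{P}
\inf_{x\in\R^n}g(x).
\end{equation}
Here $\alpha$ is continuous, and $\beta$ is positive and continuously differentiable. Neither has to be monotone.

We measure the smoothness of $\nabla g$ by a number $\nu>0$. Write $\nu=l+\nu_0$ with an integer $l\ge0$ and $\nu_0\in(0,1]$. Then $\Cl_\nu$ is the class of $C^{l+1}$ functions $g$ for which $D^{l+1}g$ is locally $\nu_0$-H\"older. Thus $\nu=1$ means a locally Lipschitz gradient and $\nu=2$ a locally Lipschitz Hessian. The KL property and the \L{}ojasiewicz exponent $\theta$ are recalled in Appendix~B.

We ask which pairs $(\alpha,\beta)$ make all bounded trajectories converge, for all KL functions in $\Cl_\nu$, and at what rate.

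\subsection{Related results}

For constant coefficients, convergence is due to Haraux and Jendoubi \cite{HJ98} when $g$ is analytic, and to B\'egout, Bolte and Jendoubi \cite{BBJ} in the KL setting. The cases $\alpha=c_1+c_2/t$, $\beta=1$ and $\alpha=c_1t$, $\beta=c_2t^2$ are treated in \cite{BCL} and \cite{L}.

Our starting point is the paper of Karapetyants and L\'aszl\'o \cite{KL}. They assume that $\nabla g$ is Lipschitz, that $H(x,y)=g(x)+\frac12\|x-y\|^2$ is a KL function, and that $\alpha,\beta$ are nondecreasing. Under ten conditions (L1)--(L10), which force $\beta\asymp\alpha^2$, they prove that a bounded trajectory converges to a critical point $\bar x$, with
\[
\|x(t)-\bar x\|=O\big(e^{-c\int^t\alpha}\big)\quad(\theta=\tfrac12),\qquad
\|x(t)-\bar x\|=O\Big(\big({\textstyle\int^t}\alpha\big)^{-\frac{1-\theta}{2\theta-1}}\Big)\quad(\theta>\tfrac12).
\]
The function values are bounded by the squares of these quantities. Remark~\ref{rem:KL} shows that these results are a special case of ours.

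After a change of time, the regime $\beta\gg\alpha^2$ becomes the vanishing damping problem of Cabot, Engler and Gadat \cite{CEG}. The closest nonconvex result there is that of Haraux and Jendoubi \cite{HJ13}; see also \cite{Balti}. They take $\beta=1$ and $\alpha(t)\ge ct^{-\gamma}$, and a function $g\in\Cl_1$ which satisfies a \L{}ojasiewicz inequality and whose critical points are all global minimizers. They obtain convergence for small enough $\gamma$. Our sufficient conditions for $\nu=1$ should be viewed as an extension of their theorem. The main contributions of this paper are the results for $\nu\neq1$ and the lower bounds.

For $\beta=1$ and $\alpha=t^{-\gamma}$ with $0\le\gamma<1$, the comparison is as follows. We show that no theorem in the setting of \cite{HJ13} can reach $\gamma=\frac1\theta-1$, a value that tends to $0$ as $\theta\to1$. With a Lipschitz Hessian we pass this barrier: the exact range becomes $\gamma<\frac4{3\theta}-1$, and $\gamma\le\frac13$ works for every KL function. The limiting case $\alpha=c/t$ is not considered here; see \cite{Ryu,Non} for recent convex counterexamples in that case.

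Two ideas in the proofs come from earlier work. The first is to evaluate the gradient at an average of the trajectory, using Jensen-type and trapezoidal inequalities. It comes from the complexity theory of momentum methods, in particular from Li and Lin \cite{LL} and Marumo and Takeda \cite{MT1,MT2}. For continuous-time complexity bounds see \cite{OMT,US}. These works bound the time needed to find one small gradient. To use the KL inequality we must also locate the \emph{value} of $g$ at the averaged point, which we do with a virial identity. The second idea is to let a trajectory spiral onto a circle, as in the classical examples of Curry, Palis--de Melo and V\'eron (see \cite{HJ15}). Those examples violate the KL inequality, whereas ours satisfy it.

\subsection{A model result}

We state the results for polynomial coefficients,
\begin{equation}\label{poly}
\ddot x(t)+\alpha_0t^p\dot x(t)+\beta_0t^q\nabla g(x(t))=0,\qquad p>-1,\quad d:=q-p+1>0,
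\end{equation}
where $\alpha_0,\beta_0,t_0>0$ are arbitrary. The two inequalities say that $\int^\infty\alpha=\int^\infty\beta/\alpha=+\infty$.

\begin{theorem}\label{thm:model}
Let $0<\nu\le2$ and $n\ge4$.
\begin{enumerate}
\item \textbf{KL functions.} All bounded trajectories of \eqref{poly} converge, for all KL functions $g\in\Cl_\nu$, if and only if
\[
\boxed{\,d\le\nu(p+1)\ \text{ when }\nu\ge1,\qquad d<\nu(p+1)\ \text{ when }\nu<1.\,}
\]
\item \textbf{Fixed exponent.} Let $\theta\in(0,1)$ and $\sigma=\theta(1+1/\nu)$. All bounded trajectories converge, for all $g\in\Cl_\nu$ with \L{}ojasiewicz exponent $\theta$, if and only if
\[
\boxed{\,(\sigma-1)d<p+1.\,}
\]
\item \textbf{Rates.} Under the condition of item 2, a bounded trajectory and its limit $\bar x$ satisfy
\[
\boxed{\,g(x(t))-g(\bar x)\le Ct^{-k},\quad \|x(t)-\bar x\|\le Ct^{-\frac{k-d}2},\quad
k=\min\Big\{\frac{d}{(2\theta-1)_+},\frac{p+1}{(\sigma-1)_+}\Big\}.\,}
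\]
If $k=+\infty$, both bounds are replaced by $C\exp(-ct^{\min\{d,p+1\}})$. If $k<+\infty$ and $\sigma\ge1$, neither exponent can be improved.
\end{enumerate}
The convergence statements and upper bounds hold in every dimension. Under the stated conditions, bounded trajectories have finite length and their limits are critical points.
\end{theorem}

For example, let $\alpha(t)=t$ and $\theta=\frac34$. The theory of \cite{KL} requires $q=2$, and gives $O(t^{-1})$ for the trajectory and $O(t^{-2})$ for the values. With a Lipschitz Hessian one may take $q=8$ and obtain $O(t^{-4})$ and $O(t^{-16})$. With only a Lipschitz gradient, convergence can fail as soon as $q\ge4$.

Our counterexamples exist for every $\nu>0$. We do not know whether the conditions remain sufficient for $\nu>2$, and we do not study their necessity for $n\le3$.

\subsection{The outline of the paper}

Section 2 puts \eqref{DS} in a normal form. Section 3 contains the basic estimate on the dissipation of energy. Sections 4 and 5 derive convergence and rates for general coefficients. Section 6 constructs the counterexamples and proves Theorem~\ref{thm:model}. The appendices contain facts on H\"older continuity and the KL property.

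Throughout, $c$ and $C$ are positive constants which may change from line to line. They may depend on the data and the trajectory, but not on time. We write $f_1\asymp f_2$ if $cf_2\le f_1\le Cf_2$, and $f_1\sim f_2$ if $f_1/f_2\to1$.

\section{Trajectories and a change of time}

\begin{definition}
A \emph{trajectory} is a $C^2$ solution $x:[t_0,+\infty)\to\R^n$ of \eqref{DS}. Its set of limit points is denoted by $\omega(x)$.
\end{definition}

Uniqueness may fail when $\nu<1$, and our statements apply to every trajectory. Put
\[
\ta=\alpha+\frac{\dot\beta}{2\beta},\qquad b=\frac{\sqrt\beta}{\ta},\qquad
A(t)=\int_{t_0}^t\ta,\qquad \tau(t)=1+\int_{t_0}^t\frac{\beta}{\ta}.
\]
Our first assumption, which need only hold after increasing $t_0$, is the following.
\begin{itemize}
\item[\textbf{(C1)}] $\ta>0$, both $A$ and $\tau$ tend to $+\infty$, and there is $K\ge1$ such that $b(t)\le Kb(\hat t)$ whenever $|A(t)-A(\hat t)|\le1$.
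\end{itemize}
In Sections 2--5 we use $u=A(t)\in[0,+\infty)$ as the time variable, and a prime denotes $d/du$. Let $y(u)=x(t)$ and $w(u)=\dot x(t)/\sqrt{\beta(t)}$, and regard $b,\tau$ as functions of $u$. Since $\frac{dw}{dt}=-\ta w-\sqrt\beta\,\nabla g(x)$, we obtain
\begin{equation}\label{normal}
y'=bw,\qquad w'=-w-b\nabla g(y),\qquad \tau'=b^2.
\end{equation}
For an integer $j\ge0$, the values of $b$ and $\tau$ at $u=j$ are denoted by $b_j$ and $\tau_j$. By (C1),
\begin{equation}\label{dtau}
K^{-2}b_j^2\le\tau_{j+1}-\tau_j\le K^2b_j^2 .
\end{equation}

\section{Lyapunov analysis}

In Sections 3--5 we assume that $0<\nu\le2$, $g\in\Cl_\nu$, (C1) holds, and $x$ is a bounded trajectory.

By \eqref{normal}, the energy $g(y)+\frac12\|w\|^2$ has derivative $-\|w\|^2$. (In particular, every trajectory is bounded when $g$ is coercive.) Since $x$ is bounded, the energy has a finite limit $g_\infty$. Set
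\[
E=g(y)+\tfrac12\|w\|^2-g_\infty,\qquad E_j=E(j),\qquad D_j=E_j-E_{j+1}=\int_j^{j+1}\|w\|^2du .
\]
Then $E_j\downarrow0$ and $\sum D_j<+\infty$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{length}
\int_j^{j+1}\|y'\|\,du\le Kb_j\sqrt{D_j}.
\end{equation}

The next lemma says that if little energy is lost on $[j,j+1]$, then there is a nearly critical point whose value is close to the current energy. This point need not lie on the trajectory.

\begin{lemma}\label{lem:key}
There are $C_0>0$ and points $z_j\in\R^n$ such that, for all $j\ge0$,
\begin{itemize}
\item[(i)] $\dist\big(z_j,y([j,j+1])\big)\le C_0D_j^{1/(1+\nu)}$;
\item[(ii)] $\|\nabla g(z_j)\|\le C_0\big(\sqrt{D_j}/b_j+D_j^{\nu/(1+\nu)}\big)$;
\item[(iii)] $|g(z_j)-g_\infty-E_j|\le C_0D_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a closed ball containing the trajectory. Let $B_z=0$ if $\nu\le1$, and $B_z=\nabla^2g(z)$ if $\nu>1$. There is $L$ such that, for $X,z$ in the ball,
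\begin{equation}\label{taylor}
\|\nabla g(X)-\nabla g(z)-B_z(X-z)\|\le L\|X-z\|^\nu .
\end{equation}
Integrating along the segment $[z,X]$, and then eliminating $B_z$ by \eqref{taylor}, gives
\begin{equation}\label{trap}
\big|g(X)-g(z)-\tfrac12\langle\nabla g(X)+\nabla g(z),X-z\rangle\big|\le2L\|X-z\|^{1+\nu}.
\end{equation}

If $D_j=0$, then $w=0$ and $\nabla g(y)=0$ on $[j,j+1]$, and we take $z_j=y(j)$. Otherwise let
\[
V=\sqrt{D_j},\qquad N=\big\lceil b_jV^{\frac{\nu-1}{\nu+1}}\big\rceil,\qquad T=b_j/N .
\]
This choice gives
\begin{equation}\label{choice}
TV\le V^{\frac2{1+\nu}},\qquad \frac VT\le\frac V{b_j}+V^{\frac{2\nu}{1+\nu}}.
\end{equation}
Divide $[j,j+1]$ into $N$ equal intervals. One of them, $I=[u_1,u_1+1/N]$, satisfies $\int_I\|w\|^2\le V^2/N$. Hence $\int_I\|w\|\le V/N$, and $y(I)$ has diameter at most $KTV$.

Let $\chi(u)=\sin(\pi N(u-u_1))$. On $I$ we have $0\le\chi\le1$ and $|\chi'-\chi|\le5N$. Also $\int_I\chi b\ge2T/(\pi K)$. Define
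\[
\M[f]=\frac{\int_I\chi bf\,du}{\int_I\chi b\,du},\qquad z=z_j=\M[y].
\]
Then $\|y-z\|\le KTV$ on $I$, which proves (i). Moreover $\M[y-z]=0$ and $\M[\|w\|^2]\le CV^2$.

We have $b\nabla g(y)=-w'-w$, and $\chi$ vanishes at the ends of $I$. Integration by parts therefore gives
\begin{align*}
\int_I\chi b\,\nabla g(y)&=\int_I(\chi'-\chi)w,\\
\int_I\chi b\,\langle\nabla g(y),y-z\rangle&=\int_I(\chi'-\chi)\langle w,y-z\rangle+\int_I\chi b\|w\|^2 .
\end{align*}
The right-hand sides are bounded in norm by $5V$ and $6KTV^2$, respectively. Thus
\begin{equation}\label{means}
\|\M[\nabla g(y)]\|\le CV/T,\qquad |\M[\langle\nabla g(y),y-z\rangle]|\le CV^2 .
\end{equation}

Now put $X=y(u)$ in \eqref{taylor} and \eqref{trap}, and average. The terms $B_z(y-z)$ and $\langle\nabla g(z),y-z\rangle$ have mean zero, so \eqref{means} yields
\[
\|\nabla g(z)\|\le C\big(V/T+(TV)^\nu\big),\qquad |\M[g(y)]-g(z)|\le C\big(V^2+(TV)^{1+\nu}\big).
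\]
By \eqref{choice}, the first inequality gives (ii), and the right-hand side of the second is at most $CV^2$. Finally,
\[
\M[g(y)]=g_\infty+\M[E]-\tfrac12\M[\|w\|^2]\qquad\text{and}\qquad |\M[E]-E_j|\le V^2,
\]
which gives (iii).
\end{proof}

\begin{corollary}\label{cor:crit}
If $x(t)\to\bar x$, then $\nabla g(\bar x)=0$ and $g(\bar x)=g_\infty$.
\end{corollary}

\begin{proof}
By (i), $z_j\to\bar x$, and by (iii), $g(\bar x)=g_\infty$. By \eqref{dtau}, $\sum b_j^2=+\infty$, while $\sum D_j<+\infty$. Hence $\liminf D_j/b_j^2=0$, and (ii) gives $\nabla g(\bar x)=0$.
\end{proof}

\section{Convergence under the KL inequality}

If $E_j=0$ for some $j$, then the trajectory is eventually constant and the theorems of Sections 4 and 5 are immediate. In the proofs, and in the next lemma, we therefore suppose that $E_j>0$ for all $j$.

\begin{lemma}\label{lem:diss}
Let $g$ have the KL property at each point of $\omega(x)$. Then there is a desingularizing function $\varphi$ such that, for large $j$,
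\[
D_j\ge c\min\big\{E_j,\ b_j^2\Gamma_j^2,\ \Gamma_j^{1+1/\nu}\big\},\qquad\text{where }\ \Gamma_j=1/\varphi'(E_j/2).
\]
If $g$ has exponent $\theta$ at each point of $\omega(x)$, the inequality holds with $\Gamma_j=E_j^\theta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:key}(i) and (iii), the sequence $(z_j)$ is bounded, and its cluster points form a compact set $\Omega\subseteq\omega(x)$ on which $g=g_\infty$. Also $\dist(z_j,\Omega)\to0$. Take $\varphi$ from Lemma~\ref{lem:unif}.

If $C_0D_j\ge E_j/2$, there is nothing to prove. Otherwise $E_j/2\le g(z_j)-g_\infty\le2E_j$. For large $j$, the KL inequality and the concavity of $\varphi$ then give $\|\nabla g(z_j)\|\ge\Gamma_j$. So one of the two terms in Lemma~\ref{lem:key}(ii) is at least $\Gamma_j/(2C_0)$.
\end{proof}

Our second assumption compares $\beta$ with $\ta^2$, by means of a parameter $\rho>0$.
\begin{itemize}
\item[\textbf{(C2)}] $b^2\le C\tau^{1-\rho}$, that is, $\beta\le C\ta^2\tau^{1-\rho}$.
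\end{itemize}
Since $\tau\ge1$, the condition becomes weaker as $\rho$ decreases. Together with \eqref{dtau}, it gives $\tau_{j+1}\le C\tau_j$.

\begin{lemma}\label{lem:sum}
Assume \textup{(C2)} and fix $j_0$. For all large $j$ and all $X,Y\ge0$,
\[
\sum_{i=j_0}^{j-1}\min\{b_i^2X,Y\}\ge c\min\{\tau_jX,\tau_j^\rho Y\}.
\]
\end{lemma}

\begin{proof}
Let $J=\{i<j:\tau_{i+1}>\tau_j/2\}$. For large $j$ we have $\min J\ge j_0$, and $\sum_{i\in J}b_i^2\ge c\tau_j$ by \eqref{dtau}. For $i\in J$ we have $\tau_i\asymp\tau_j$, so (C2) gives $1\ge cb_i^2\tau_j^{\rho-1}$. Hence $\min\{b_i^2X,Y\}\ge cb_i^2\min\{X,\tau_j^{\rho-1}Y\}$. Summing over $J$ proves the claim.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:conv}
Let $0<\nu\le2$ and $g\in\Cl_\nu$. Assume \textup{(C1)} and \textup{(C2)}, where
\[
\rho\nu\ge1\ \text{ if }\nu\ge1,\qquad \rho\nu>1\ \text{ if }\nu<1 .
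\]
Let $x$ be a bounded trajectory, and let $g$ have the KL property at each point of $\omega(x)$. Then $\dot x\in L^1([t_0,+\infty),\R^n)$, and $x(t)$ converges to a critical point of $g$.
\end{theorem}

\begin{proof}
Let Lemma~\ref{lem:diss} apply for $j\ge j_0$, and put $G_j=\min\{\Gamma_j,E_j^{\nu/(1+\nu)}\}$. This sequence is nonincreasing, and
\begin{equation}\label{DG}
D_j\ge c\min\big\{b_j^2G_j^2,\ G_j^{1+1/\nu}\big\}.
\end{equation}
The function $e\mapsto\varphi'(e/2)+e^{-\nu/(1+\nu)}$ is nonincreasing, and its value at $E_j$ is at least $1/G_j$. Therefore
\begin{equation}\label{sumDG}
\sum_{j\ge j_0}\frac{D_j}{G_j}\le\int_0^{E_{j_0}}\big(\varphi'(e/2)+e^{-\frac\nu{1+\nu}}\big)\,de<+\infty .
\end{equation}
By \eqref{length} and Corollary~\ref{cor:crit}, it suffices to show that $\sum b_j\sqrt{D_j}<+\infty$. We shall use the implication
\begin{equation}\label{good}
D_j\ge cb_j^2G_j^2\quad\Longrightarrow\quad b_j\sqrt{D_j}\le CD_j/G_j .
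\end{equation}

\textbf{Case $\nu\ge1$.} We may take $\rho=1/\nu$. For $j_0\le i<j$, \eqref{DG} and $G_i\ge G_j$ give $D_i/G_i\ge c\min\{b_i^2G_j,G_j^{1/\nu}\}$. Summing over $i$, and using \eqref{sumDG} and Lemma~\ref{lem:sum}, we get
\[
\min\{\tau_jG_j,(\tau_jG_j)^{1/\nu}\}\le C .
\]
So $\tau_jG_j$ is bounded. By (C2), $b_j^2G_j^{1-1/\nu}\le C(\tau_jG_j)^{1-1/\nu}\le C$. Hence \eqref{DG} gives $D_j\ge cb_j^2G_j^2$, and we conclude by \eqref{good} and \eqref{sumDG}.

\textbf{Case $\nu<1$.} If the minimum in \eqref{DG} is its first term, \eqref{good} applies. Otherwise $D_j^{1/(1+\nu)}\le CD_j/G_j$, and Young's inequality gives
\[
b_j\sqrt{D_j}\le b_j^{\frac2{1-\nu}}+D_j^{\frac1{1+\nu}}\le b_j^{\frac2{1-\nu}}+CD_j/G_j .
\]
By (C1), (C2) and $d\tau=b^2du$,
\[
\sum_jb_j^{\frac2{1-\nu}}\le C\int_0^\infty b^{\frac{2\nu}{1-\nu}}\,b^2\,du\le C\int_1^\infty\tau^{-\frac{\rho\nu-\nu}{1-\nu}}\,d\tau .
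\]
The last integral is finite because $\rho\nu>1$.
\end{proof}

\section{Convergence rates}

When the exponent is known, smaller values of $\rho$ are admissible. For $\theta\in(0,1)$ define
\begin{equation}\label{defm}
\sigma=\theta\Big(1+\frac1\nu\Big),\qquad m=\max\Big\{2\theta-1,\ \frac{\sigma-1}\rho\Big\},\qquad
\Lambda(t)=\int_{t_0}^t\min\Big\{\ta,\frac\beta\ta\Big\}.
\end{equation}

\begin{theorem}\label{thm:rates}
Let $0<\nu\le2$ and $g\in\Cl_\nu$, and assume \textup{(C1)} and \textup{(C2)}. Let $x$ be a bounded trajectory, and let $g$ have exponent $\theta$ at each point of $\omega(x)$. Suppose that $m<1$, or equivalently that $\rho>\sigma-1$. Then $x$ has finite length and converges to a critical point $\bar x$. Moreover:
\begin{itemize}
\item[(i)] if $m\le0$, then $\|x(t)-\bar x\|$ and $g(x(t))-g(\bar x)$ are at most $Ce^{-c\Lambda(t)}$;
\item[(ii)] if $0<m<1$, then
\[
\|x(t)-\bar x\|\le C\tau(t)^{-\frac{1-m}{2m}},\qquad g(x(t))-g(\bar x)\le C\tau(t)^{-\frac1m}.
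\]
\end{itemize}
\end{theorem}

\begin{proof}
Given $u$, define $u^{(i)}$ by $\tau(u^{(i)})=2^i\tau(u)$. We have $y'=bw$, $\tau'=b^2$ and $E'=-\|w\|^2$. The Cauchy--Schwarz inequality on each interval $[u^{(i)},u^{(i+1)}]$ therefore gives
\begin{equation}\label{dyadic}
\int_u^\infty\|y'\|\le\sum_{i\ge0}\sqrt{\tau(u^{(i)})E(u^{(i)})}.
\end{equation}
Also $g(y)-g_\infty\le E$. By Corollary~\ref{cor:crit}, it is enough to bound $E$ and the sum in \eqref{dyadic}. Choose $j_0$ so that, for $j\ge j_0$, we have $E_j\le1$ and, by Lemma~\ref{lem:diss},
\begin{equation}\label{DE}
D_j\ge c\min\{E_j,\ b_j^2E_j^{2\theta},\ E_j^\sigma\}.
\end{equation}

\textbf{Case $m\le0$.} Here $2\theta\le1$ and $\sigma\le1$, so $E_{j+1}\le(1-c\min\{1,b_j^2\})E_j$. Since $\Lambda'=\min\{1,b^2\}$, (C1) gives $E\le Ce^{-c_1\Lambda}$ for some $c_1>0$.

Let $\rho_1=\min\{1,\rho\}$. By (C2), $\Lambda'\ge cb^2\tau^{\rho_1-1}$, so $\Lambda\ge c(\tau^{\rho_1}-1)$. Consequently $\sqrt{\tau E}\le C\tau^{-1}e^{-c_1\Lambda/4}$. The sum in \eqref{dyadic} is thus at most $Ce^{-c_1\Lambda(u)/4}$.

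\textbf{Case $0<m<1$.} We have $2\theta\le1+m$ and $\max\{1,\sigma\}\le1+\rho m$. So \eqref{DE} gives
\[
D_i/E_i\ge c\min\{b_i^2E_i^m,E_i^{\rho m}\}.
\]
Let $\delta=m\min\{1,\rho\}$. For $j_0\le i<j$,
\[
\min\{b_i^2E_j^m,E_j^{\rho m}\}\le\Big(\frac{E_j}{E_i}\Big)^{\delta}\min\{b_i^2E_i^m,E_i^{\rho m}\}
\le CE_j^\delta\frac{D_i}{E_i^{1+\delta}}\le CE_j^\delta\int_{E_{i+1}}^{E_i}\frac{de}{e^{1+\delta}}.
\]
The sum over $i$ of the right-hand sides is at most $C/\delta$. By Lemma~\ref{lem:sum},
\[
\min\{\tau_jE_j^m,(\tau_jE_j^m)^\rho\}\le C,
\]
so $E_j\le C\tau_j^{-1/m}$. Since $E$ is nonincreasing and $\tau_{j+1}\le C\tau_j$, we get $E\le C\tau^{-1/m}$ at all times. As $m<1$, the sum in \eqref{dyadic} is dominated by a geometric series, and is at most $C\tau(u)^{(1-1/m)/2}$.
\end{proof}

\begin{remark}\label{rem:KL}
We check that the statements of \cite{KL} on convergence and rates are contained in the case $\nu=\rho=1$. Their hypotheses on $H$ imply ours on $g$, by Remark~\ref{rem:H}.

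Let $\alpha,\beta$ be positive and nondecreasing, and put
\[
Q_1=\frac{\alpha^2}{\beta},\qquad Q_2=\frac{\alpha\dot\beta}{\beta^2},\qquad Q=\frac{\alpha\ta}{\beta}=Q_1+\frac{Q_2}2 .
\]
Condition (L7) of \cite{KL} says that their auxiliary function is comparable to $\alpha/\beta$. Their conditions (L6) and (L5) then give, for large $t$,
\[
(\dot\alpha/\beta+Q_2+L_g)^2\le CQ,\qquad Q_1^2\le C(Q+Q_1Q_2),
\]
where $L_g>0$ is a Lipschitz constant of $\nabla g$. Hence $Q\ge c$ and $Q_1,Q_2\le C\sqrt Q$. It follows that $Q\asymp1$ and $\dot\alpha\le C\beta$. Therefore
\[
\frac\beta\ta\asymp\alpha,\qquad b\asymp\frac\alpha{\sqrt\beta}\le C,\qquad \Big|\frac d{dt}\log\frac\alpha{\sqrt\beta}\Big|\le C\ta .
\]
So (L5)--(L7) alone imply (C1) and (C2) with $\rho=1$, and $\tau\asymp\Lambda\asymp\int^t\alpha$ for large $t$.

Now $m=2\theta-1$, and Theorem~\ref{thm:rates} gives their rates for the trajectory. (An exponent $\theta<\frac12$ for $H$ does not occur, by \cite[Section 6]{KL}.) For $\theta>\frac12$, the exponent for the values improves from $\frac{2(1-\theta)}{2\theta-1}$ to $\frac1{2\theta-1}$. Finally, if $\beta=\kappa\alpha^2$ and $\dot\alpha=O(\alpha^2)$, then $b\asymp1$ for every $\kappa>0$. The smallness conditions in \cite[Theorem 1]{KL} can thus be dropped.
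\end{remark}

\section{On the optimality of the thresholds and rates}

In this section the time variable is a primitive $s$ of $\sqrt\beta$, a prime on a function of $s$ denotes $d/ds$, and $y(s)=x(t)$. The equation in \eqref{DS} becomes
\begin{equation}\label{HB}
y''+a(s)y'+\nabla g(y)=0,\qquad a=1/b .
\end{equation}

\begin{definition}
A function $\psi$, positive and $C^\infty$ for large $s$, is \emph{moderate} if $\psi^{(j)}=O(\psi s^{-j})$ as $s\to+\infty$, for every $j$.
\end{definition}

Products and real powers of moderate functions are moderate. Since $(\log\psi)'=O(1/s)$, we have $\psi(\hat s)\asymp\psi(s)$ when $\hat s\asymp s$, and $\psi(\hat s)\sim\psi(s)$ when $\hat s\sim s$. In particular, if $\psi$ is moderate and integrable, then $\int_s^\infty\psi\ge cs\psi(s)$, and this integral is moderate too.

All our lower bounds but one come from the following construction. The trajectory is a thin helix of speed $\sqrt2\,v$. The gradient along it has size $G$, but acts almost entirely as a centripetal force, so that the descent is slow.

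\begin{proposition}\label{prop:helix}
Let $\nu>0$. Let $a,v,G$ be moderate, with $G$ nonincreasing, and suppose that
\begin{equation}\label{data}
sa\to+\infty,\quad sv=O(1),\quad av=o(G),\quad G^{1+\nu}=O(v^{2\nu}),\quad \int^\infty\frac{av^2}G<+\infty .
\end{equation}
Put $P(s)=2\int_s^\infty av^2-v(s)^2$. Then there are a KL function $g\in\Cl_\nu$ on $\R^4$ and a bounded solution $y$ of \eqref{HB}, defined for large $s$, such that $g(y(s))=P(s)$ and:
\begin{itemize}
\item[(i)] $g\ge0$, its critical points are its zeros, $\nabla g$ is bounded, and $D^{l+1}g$ is globally $\nu_0$-H\"older;
\item[(ii)] if $P^\theta=O(G)$ for some $\theta\in(0,1)$, then $g$ has exponent $\theta$ at every point;
\item[(iii)] if $\int^\infty v=+\infty$, then $\omega(y)$ is a circle; otherwise $y$ converges to a zero $\bar y$ of $g$, and $\|y(s)-\bar y\|\asymp\int_s^\infty v$.
\end{itemize}
\end{proposition}

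\begin{proof}
We write points of $\R^4=\C^2$ as $X=(\zeta,\xi)$, and put $z=|\zeta|-1$. All functions of $s$ are considered for large $s$ only.

\textbf{Step 1: the curve.} Let $T=v/G$ and $r=vT=v^2/G$. By \eqref{data}, $G\to0$ and $aT\to0$, and hence $T=o(s)$. Since $sa\to+\infty$, the function $-P'=2av^2+2vv'\sim2av^2$ is moderate. As $P\to0$, the function $P$ is moderate and $P\ge csav^2$. In particular $v^2=o(P)$.

Define $Z(s)=\int_s^\infty(-P')/G$. Both $Z$ and $-Z'\sim2ar$ are moderate, $Z\downarrow0$, and
\begin{equation}\label{scales}
r=o(s|Z'|),\qquad s|Z'|=O(Z),\qquad Z'=o(v),\qquad r/s=o(v).
\end{equation}
In particular $r\to0$. Choose angles $\Theta,\Phi$ with
\[
\Theta'=v,\qquad \Phi'=r^{-1}\big(2v^2-(1+Z)^2v^2-Z'^2-r'^2\big)^{1/2}.
\]
The expression in brackets is $\sim v^2$, and its $j$th derivative is $O(v^2s^{-j})$. So $\Phi'$ is moderate and $\Phi'\sim1/T$. Set
\[
y(s)=\big((1+Z)e^{\ii\Theta},\ re^{\ii\Phi}\big).
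\]
Then $\|y'\|^2=2v^2$ exactly. For $j\ge1$, the $j$th derivative of the first component is $O(vs^{1-j})$, because $\Theta^{(j)}=O(s^{-j})$. The second component has $j$th derivative $O(rT^{-j})$, and second derivative $-r\Phi'^2e^{\ii\Phi}+O(v/s)$. Since $r/T^2=G$, and $v/s$ and $av$ are $o(G)$, we get
\begin{equation}\label{acc}
y^{(j)}=O(rT^{-j})\quad(j\ge1),\qquad y''+ay'=-(0,Ge^{\ii\Phi})+o(G).
\end{equation}

\textbf{Step 2: a radial function.} Let $f=0$ on $(-\infty,0]$ and $f(Z(s))=P(s)$. Then $f'(Z(s))=G(s)$, so $f$ is convex and $C^1$ near $0$. By cutting off $f''$, extend $f$ to a convex function on $\R$ which is smooth on $(0,+\infty)$ and eventually affine. By \eqref{scales},
\begin{equation}\label{fder}
f^{(j+1)}(Z(s))=\Big(\frac1{Z'}\frac d{ds}\Big)^jG=O\big(G(s|Z'|)^{-j}\big)=O(Gr^{-j}).
\end{equation}
We shall modify $f(z)$ inside a tube around the curve.

\textbf{Step 3: the tube.} For a large number $s_1$, consider the map
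\[
(s,h,\eta)\mapsto\big((1+Z+rh)e^{\ii\Theta},\ r\eta\big),\qquad s>s_1,\quad h\in(-2,2),\quad \eta\in\C,\ |\eta|<2 .
\]
It is a local diffeomorphism because $\Theta'>0$. It is also injective. Indeed, suppose that parameters $s<\hat s$ give the same point. Then $\Theta(\hat s)-\Theta(s)\ge2\pi$, so $\hat s\ge(1+c)s$ because $sv=O(1)$. By moderateness and \eqref{scales},
\[
Z(s)-Z(\hat s)\ge c\max\{s|Z'(s)|,\hat s|Z'(\hat s)|\}>2r(s)+2r(\hat s),
\]
so the two values of $|\zeta|$ differ, a contradiction.

Thus $s$, $h=(z-Z(s))/r(s)$ and $\eta=\xi/r(s)$ are smooth functions on the open image $\mathcal T$ of the map. All estimates on $\mathcal T$ below refer to $s\to+\infty$ and are uniform in $h$, $\eta$ and $s_1$. Since $r=o(s|Z'|)$, a point of $\mathcal T$ has $z=Z(\hat s)$ for some $\hat s\sim s$. Hence
\begin{equation}\label{ontube}
z>0,\qquad f(z)\sim P(s),\qquad f'(z)\sim G(s)\qquad\text{on }\mathcal T .
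\end{equation}

Locally $s=\Theta^{-1}(\arg\zeta)$. As $v$ is moderate and $sv=O(1)$, we have $D^js=O(s(sv)^{-j})=O(Tr^{-j})$ for $j\ge1$. By the chain rule, for a function $\psi(s)$ and a weight $W(s)>0$,
\begin{equation}\label{chain}
\begin{aligned}
\psi^{(j)}=O(WT^{-j})\ \text{ for all }j\ge1\quad&\Longrightarrow\quad D^j(\psi\circ s)=O(Wr^{-j})\ \text{ for all }j\ge1,\\
\psi'=o(W/T)\quad&\Longrightarrow\quad D(\psi\circ s)=o(W/r).
\end{aligned}
\end{equation}
Both rules apply to every moderate $\psi$ with $W=\psi$, and to $\psi=Z$ with $W=r$. Therefore
\begin{equation}\label{coord}
D^jh,\ D^j\eta=O(r^{-j}),\qquad rDh=Dz+o(1),\qquad rD\eta=D\xi+o(1).
\end{equation}

\textbf{Step 4: turning the gradient.} Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac18]$ and to $0$ on $[\frac14,+\infty)$. Let $\chi_0(h,\eta)=\chi(h^2+(|\eta|-1)^2)$. For $\mu\in[0,1]$, define
\[
U_\mu(h,\eta)=h\cos\big(\tfrac\pi2\mu\chi_0\big)+(|\eta|-1)\sin\big(\tfrac\pi2\mu\chi_0\big).
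\]
Off the support of $\chi_0$, and in particular near $\eta=0$, we have $U_\mu=h$. In the variables $(h,|\eta|-1)$, the function $U_\mu$ is the first component of a map which rotates each circle about the origin by an angle depending on its radius. Such a map is a diffeomorphism. By compactness, $\|\nabla U_\mu\|\ge c_0>0$ uniformly in $\mu$. Moreover $U_0=h$, and $U_1=|\eta|-1$ near the circle $\{h=0,\ |\eta|=1\}$.

Let $\mu(s)=\chi(s_1/s)$. It vanishes for $s\le4s_1$, equals $1$ for $s\ge8s_1$, and satisfies $\mu^{(j)}=O(s^{-j})$. Define
\[
g_1=f(z)+v(s)^2\big(U_{\mu(s)}(h,\eta)-h\big)\ \text{ on }\mathcal T,\qquad g_1=f(z)\ \text{ elsewhere}.
\]
Recall that $v^2=Gr$. From \eqref{fder}--\eqref{coord} we obtain, on $\mathcal T$,
\begin{equation}\label{g1}
\nabla g_1=G\big(\partial_hU_\mu\,e^{\ii\Theta},\ \nabla_\eta U_\mu\big)+o(G),\qquad D^j\nabla g_1=O(Gr^{-j}).
\end{equation}
The point $y(s)$ has coordinates $h=0$ and $\eta=e^{\ii\Phi}$. So, for $s\ge8s_1$,
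\[
g_1(y)=P,\qquad \nabla g_1(y)=(0,Ge^{\ii\Phi})+o(G).
\]

\textbf{Step 5: removing the error.} For $s\ge8s_1$ let $F(s)=-y''-ay'-\nabla g_1(y)$. Its values do not depend on $s_1$. By \eqref{acc} and \eqref{g1}, $F=o(G)$ and $F^{(j)}=O(GT^{-j})$. For any fixed $\varepsilon\in(0,1)$, Taylor's formula on $[s,s+\varepsilon T]$ gives $\|F'\|\le o(G)/(\varepsilon T)+C\varepsilon G/T$. Hence $F'=o(G/T)$. By the definition of $P$,
\begin{equation}\label{orth}
\langle F,y'\rangle=-2vv'-2av^2-P'=0 .
\end{equation}
Define
\[
g=g_1+\mu(s/2)\,\chi_0(h,\eta)\,\langle F(s),X-y(s)\rangle\ \text{ on }\mathcal T\cap\{s\ge8s_1\},\qquad g=g_1\ \text{ elsewhere}.
\]
By \eqref{acc} and \eqref{chain}, $D^j(X-y(s))=O(r^{1-j})$ for $j\ge0$. So the added term is $o(Gr)$, its gradient is $o(G)$, and its $j$th derivatives are $O(Gr^{1-j})$.

At $X=y(s)$ with $s>16s_1$, the added term vanishes. Its gradient there is $F-\langle F,y'\rangle\nabla s$, which equals $F$ by \eqref{orth}. Therefore $g(y)=P$, and $y$ solves \eqref{HB} for $s>16s_1$.

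\textbf{Step 6: properties of $g$.} Both modifications are supported in the part of $\mathcal T$ where $s\ge4s_1$ and $h^2+(|\eta|-1)^2\le\frac14$. This set is closed in $\{z>0\}$, since $z\to0$ as $s\to+\infty$. So $g$ is smooth on $\{z>0\}$, and it vanishes on $\{z\le0\}$. On $\mathcal T$ we have $g-f(z)=O(v^2)=o(P)$ and $\|\nabla g\|\ge(c_0-o(1))G$. By \eqref{ontube}, we can now fix $s_1$ so large that
\begin{equation}\label{compare}
\tfrac12f(z)\le g\le2f(z),\qquad \|\nabla g\|\ge c_1f'(z)\qquad\text{on }\{z>0\},
\end{equation}
for some $c_1>0$.

At a point where $z=Z(s)$ is small, we have shown that $\|D^j\nabla g\|\le C_jG(s)r(s)^{-j}$. The fourth condition in \eqref{data} says that $G=O(r^\nu)$, so this bound is $O(r(s)^{\nu-j})$. Where $z$ is bounded below by a positive number, $\nabla g$ and all its derivatives are bounded. Lemma~\ref{lem:holder} therefore applies on $\{z>0\}$, with $R=r(Z^{-1}(z))$ for small $z$ and $R=1$ otherwise. Together with \eqref{compare}, it proves that $g\in\Cl_\nu$ and that (i) holds.

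The function $\varphi(e)=\frac2{c_1}f^{-1}(e/2)$, with $f$ restricted to $[0,+\infty)$, is desingularizing. Where $g>0$ we have $f^{-1}(g/2)\le z$. Hence $\varphi'(g)\ge1/(c_1f'(z))$, and $\varphi'(g)\|\nabla g\|\ge1$. So $g$ is a KL function. If $P^\theta=O(G)$, then $f^\theta\le Cf'$ near $0$, and \eqref{compare} gives (ii).

Finally, $Z$ and $r$ tend to $0$, $\Theta'=v$ and $\|y'\|=\sqrt2\,v$. This proves (iii).
\end{proof}

We apply the construction to coefficients with the following property.
\begin{itemize}
\item[\textbf{(C3)}] $\ta>0$, $s(t)\to+\infty$, $a=1/b$ is a moderate function of $s$, and $sa\to+\infty$.
\end{itemize}

\begin{theorem}\label{thm:sharp}
Let $\nu>0$ and $n\ge4$, and assume \textup{(C3)}. In \textup{(i)--(iii)} assume also that $b^2\asymp\tau^{1-\rho}$ with $\rho>0$. Let $\theta\in(0,1)$, and let $\sigma,m$ be given by \eqref{defm}.
\begin{itemize}
\item[(i)] If $m\ge1$, some $g\in\Cl_\nu$ with exponent $\theta$ has a bounded nonconvergent trajectory.
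\item[(ii)] If $0<m<1$ and $\sigma\ge1$, some $g\in\Cl_\nu$ with exponent $\theta$ has a trajectory such that, for large $t$,
\[
\|x(t)-\bar x\|\asymp\tau(t)^{-\frac{1-m}{2m}},\qquad g(x(t))-g(\bar x)\asymp\tau(t)^{-\frac1m}.
\]
\item[(iii)] If $\rho\nu<1$, or if $\rho\nu=1$ and $\nu<1$, some KL function $g\in\Cl_\nu$ has a bounded nonconvergent trajectory.
\item[(iv)] If $\beta/\ta^2\to+\infty$, however slowly, some nonnegative KL function with globally Lipschitz gradient has a bounded nonconvergent trajectory.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to work in dimension at most four, since we may add variables on which $g$ does not depend. It also suffices to construct solutions for large times. Indeed, $\nabla g$ will be continuous and bounded, so solutions extend back to $t_0$ by Peano's theorem.

In (i)--(iii), the relation $d\tau/ds=b\asymp\tau^{(1-\rho)/2}$ gives
\[
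\tau\asymp\tau_*:=s^{2/(1+\rho)},\qquad sa\asymp\tau^\rho .
\]
For $\kappa\ge1$, take $v=\tau_*^{-(\kappa+\rho)/2}$ and $G=\tau_*^{-\kappa\theta}$. Then
\[
sv\asymp\tau^{\frac{1-\kappa}2},\qquad \frac{av}G\asymp\tau^{\frac{\kappa(2\theta-1)-1}2},\qquad
\frac{G^{1+\nu}}{v^{2\nu}}\asymp\tau^{\nu(\rho-\kappa(\sigma-1))},\qquad
\frac{av^2}G\asymp\frac{\tau^{-\kappa(1-\theta)}}s .
\]
Also $P\asymp\tau^{-\kappa}$, so $P^\theta\asymp G$. Proposition~\ref{prop:helix} thus yields a function with exponent $\theta$ whenever
\begin{equation}\label{kappa}
\kappa(2\theta-1)<1\qquad\text{and}\qquad\kappa(\sigma-1)\ge\rho .
\end{equation}

(i) Here $\sigma-1\ge\rho$, so $\kappa=1$ satisfies \eqref{kappa}. Then $v=1/s$, which is not integrable.

(ii) If $m>2\theta-1$, then $m=(\sigma-1)/\rho$, and $\kappa=1/m$ satisfies \eqref{kappa}. We have $\int_s^\infty v\asymp\tau^{(1-\kappa)/2}$ and $P\asymp\tau^{-\kappa}$, as required.

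If $m=2\theta-1$, we work in dimension one. Let $y=\tau_*^{-(1-\theta)/m}=\tau_*^{-(1-m)/(2m)}$. Since $sa\to+\infty$, the function $G=-y''-ay'$ is moderate, and
\[
G\asymp ay/s\asymp y/\tau\asymp y^{\theta/(1-\theta)}.
\]
Define a $C^1$ function by $g=0$ on $(-\infty,0]$ and $g'(y(s))=G(s)$ for large $s$. Extend $g'$ so that it is smooth and positive on $(0,+\infty)$, and eventually constant. Then $y$ solves \eqref{HB}, and $g(y)\asymp y^{1/(1-\theta)}\asymp\tau^{-1/m}$. So $g$ has exponent $\theta$. The inequality $\sigma\ge1$ means that $\theta/(1-\theta)\ge\nu$. Hence $g^{(j+1)}(y)=O(Gy^{-j})=O(y^{\nu-j})$, and $g\in\Cl_\nu$ by Lemma~\ref{lem:holder}.

(iii) If $\rho\nu<1$, then $\sigma-1\ge\rho$ for $\theta$ close to $1$, and (i) applies. If $\rho\nu=1$ and $\nu<1$, then $a\asymp s^{(1-\nu)/(1+\nu)}$. Take $v=1/(s\log s)$ and $G=v^{2\nu/(1+\nu)}$. Then
\[
\frac{av}G\asymp(\log s)^{-\frac{1-\nu}{1+\nu}},\qquad \frac{av^2}G\asymp\frac1s(\log s)^{-\frac2{1+\nu}} .
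\]
So \eqref{data} holds, while $\int^\infty v=+\infty$.

(iv) Here $a\to0$. Fix a large $s_0$. Then $\int_{s_0}^\infty a(s)N(s+N)^{-2}ds\to0$ as $N\to+\infty$. Choose positive numbers $N_i$, with $N_{i+1}\ge2N_i$, for which this integral is at most $2^{-i}$. Take
\[
\nu=1,\qquad v=G=\sum_{i\ge1}\frac{N_i}{(s+N_i)^2}.
\]
This function is decreasing, and termwise differentiation shows that it is moderate. Furthermore $sv\le\sum_i\min\{s/N_i,N_i/s\}\le4$ and $\int^\infty av<+\infty$. So \eqref{data} holds, while $\int_{s_0}^\infty v=\sum_iN_i/(s_0+N_i)=+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Since $p>-1$, we have $\ta\sim\alpha_0t^p$, and we may increase $t_0$ so that $\ta>0$. For large $t$,
\[
A\asymp t^{p+1},\qquad\tau\asymp t^d,\qquad\Lambda\asymp t^{\min\{d,p+1\}},\qquad b^2\asymp t^{q-2p}\asymp\tau^{1-\rho},\quad\text{where }\rho=\frac{p+1}d .
\]
So (C1) and (C2) hold. Since $q+2=d+p+1>0$, we may take $s=\frac{2\sqrt{\beta_0}}{q+2}t^{(q+2)/2}$. Then
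\[
a=cs^{\frac{2p-q}{q+2}}+\frac q{(q+2)s},\qquad\text{with }\ \frac{2p-q}{q+2}>-1,
\]
so (C3) holds as well.

Item 1 follows from Theorem~\ref{thm:conv} and Theorem~\ref{thm:sharp}(iii). Next, $m<1$ if and only if $(\sigma-1)d<p+1$. Also $k=d/m$ when $m>0$, and $k=+\infty$ otherwise. Items 2 and 3 therefore follow from Theorem~\ref{thm:rates} and Theorem~\ref{thm:sharp}(i),(ii).
\end{proof}

\begin{remark}
The same verification applies to $\alpha=\alpha_0e^{pt}$ and $\beta=\beta_0e^{qt}$ with $q>p>0$, where $\rho=p/(q-p)$. For these coefficients and $n\ge4$, convergence for all KL functions holds exactly when $\beta=O(\alpha^2)$ in $\Cl_1$, and exactly when $\beta=O(\alpha^3)$ in $\Cl_2$.

By Remark~\ref{rem:H}, the function in Theorem~\ref{thm:sharp}(iv) satisfies the assumptions on $g$ and $H$ in the convergence theorem of \cite{KL}. Under those assumptions, convergence can already fail for $\alpha=t$ and $\beta=t^2\log\log t$.
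\end{remark}

\appendix

\section{On H\"older continuity}

\begin{lemma}\label{lem:holder}
Let $\Omega\subseteq\R^n$ be open, and let $g$ be continuous on $\R^n$, smooth on $\Omega$ and zero off $\Omega$. Let $R:\Omega\to(0,+\infty)$ tend to $0$ at each boundary point of $\Omega$. Write $\nu=l+\nu_0$ as before, and suppose that
\[
\|D^{j+1}g\|\le CR^{\nu-j}\quad\text{on }\Omega,\qquad 0\le j\le l+1 .
\]
Then $g\in C^{l+1}(\R^n)$, and $D^{l+1}g$ is globally $\nu_0$-H\"older.
\end{lemma}

\begin{proof}
Let $\Psi$ be a continuous map which is $C^1$ on $\Omega$ and zero off $\Omega$. Split a segment $[X,Y]$ at its first and last points outside $\Omega$, if there are any. This shows that
\[
\|\Psi(X)-\Psi(Y)\|\le\|X-Y\|\sup_{[X,Y]\cap\Omega}\|D\Psi\| .
\]
In particular, if $D\Psi$ tends to $0$ at the boundary, then $\Psi$ is $C^1$ on $\R^n$ and $D\Psi=0$ off $\Omega$. Applying this in turn to $g,Dg,\dots,D^lg$ gives $g\in C^{l+1}$.

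Now let $\Psi=D^{l+1}g$ and $\Xi=\|\Psi\|^{1/\nu_0-1}\Psi$, using a Euclidean norm on tensors. On $\Omega$,
\[
\|D\Xi\|\le C\|\Psi\|^{1/\nu_0-1}\|D\Psi\|\le CR^{1-\nu_0}R^{\nu_0-1}=C .
\]
So $\Xi$ is globally Lipschitz. The map $\Xi\mapsto\|\Xi\|^{\nu_0-1}\Xi=\Psi$ is $\nu_0$-H\"older, and the claim follows.
\end{proof}

\section{On the KL property}

\begin{definition}
A \emph{desingularizing function} is a continuous concave $\varphi:[0,e_0)\to[0,+\infty)$ with $\varphi(0)=0$, which is $C^1$ with $\varphi'>0$ on $(0,e_0)$. A $C^1$ function $g$ has the \emph{KL property} at $\bar x$ if, for some such $\varphi$,
\begin{equation}\label{KLineq}
\varphi'(g(x)-g(\bar x))\,\|\nabla g(x)\|\ge1
\end{equation}
for all $x$ near $\bar x$ with $0<g(x)-g(\bar x)<e_0$. It has \emph{(\L{}ojasiewicz) exponent} $\theta\in(0,1)$ at $\bar x$ if one can take $\varphi(e)=Ce^{1-\theta}$. When no point is named, the property is required at every point.
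\end{definition}

At a noncritical point, every exponent is admissible. The two-sided inequality $|g-g(\bar x)|^\theta\le C\|\nabla g\|$ used in \cite{KL} implies exponent $\theta$ in our sense. The two notions agree for the examples of Section 6, whose critical points are minimizers.

\begin{lemma}[{\cite[Lemma 6]{BST}}]\label{lem:unif}
Let $g$ be constant on a compact set $\Omega$ and have the KL property at each of its points. Then there are a neighborhood of $\Omega$ and a single desingularizing function $\varphi$ such that \eqref{KLineq} holds for all $\bar x\in\Omega$ and all $x$ in that neighborhood with $0<g(x)-g(\bar x)<e_0$.
\end{lemma}

If $g$ has exponent $\theta$ at each point of $\Omega$, a finite covering shows that one can take $\varphi(e)=Ce^{1-\theta}$ in this lemma.

\begin{remark}\label{rem:H}
The function $H(x,y)=g(x)+\frac12\|x-y\|^2$ is a KL function if and only if $g$ is. Since $H(x,x)=g(x)$ and $\nabla H(x,x)=(\nabla g(x),0)$, a desingularizing function for $H$ at $(\bar x,\bar x)$ also works for $g$ at $\bar x$.

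Conversely, the critical points of $H$ lie on the diagonal, and $\|\nabla H\|\ge\max\{\|x-y\|,\|\nabla g(x)\|/\sqrt2\}$. If $e=H(x,y)-g(\bar x)>0$, then either $\|x-y\|^2\ge e$ or $e/2<g(x)-g(\bar x)\le e$. So if $\varphi$ works for $g$, then $2\sqrt e+2\sqrt2\,\varphi(e/2)$ works for $H$.
\end{remark}

\end{document}
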